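# A short proof of finite termination for the generalized centro-symmetric iteration for $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang, You and Dai gave an iterative algorithm for the real matrix equation $AXB=C$ with $X$ generalized centro-symmetric. They proved that, in exact arithmetic, it finds a solution or detects inconsistency after finitely many steps. We give a short, self-contained proof. When the search directions are rescaled and interleaved with the residuals, the algorithm becomes the single recurrence $v_{i+1}=v_{i-1}+Kv_i/\|v_i\|^2$ with $K$ skew-adjoint, and orthogonality follows from one calculation. For a consistent equation, suitable initial matrices give the least-norm solution and the solution nearest to a prescribed matrix.

**Keywords** Matrix equation · Generalized centro-symmetric solution · Finite termination · Least-norm solution · Optimal approximation

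## 1 Introduction

The following notation is used throughout. The space $R^{m\times n}$ of real $m\times n$ matrices carries the inner product $\langle M,N\rangle=tr(N^TM)$ and the Frobenius norm $\|\cdot\|$. We write $e_i$ for the $i$th coordinate vector and $\delta_{ij}$ for the Kronecker symbol. For a nonzero element $v$ of a real inner product space, put
$$v^\sharp=v/\|v\|^2 .$$
A matrix $P\in R^{n\times n}$ with $P=P^T=P^{-1}$ is fixed, and all arithmetic is exact.

**Definition 1.1** A matrix $X\in R^{n\times n}$ is *generalized centro-symmetric* if $PXP=X$. These matrices form a subspace, denoted by $CSR_P^{n\times n}$.

Given $A\in R^{m\times n}$ and $B\in R^{n\times p}$, define
$$\pi(Z)=\tfrac12(Z+PZP),\qquad L(X)=AXB,\qquad L^*(Y)=\pi(A^TYB^T)$$
for $Z\in R^{n\times n}$, $X\in CSR_P^{n\times n}$ and $Y\in R^{m\times p}$. Note that the domain of $L$ is $CSR_P^{n\times n}$.

**Lemma 1.1** *The map $\pi$ is the orthogonal projection onto $CSR_P^{n\times n}$, and $L^*$ is the adjoint of $L$.*

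*Proof* We have $P\pi(Z)P=\pi(Z)$. For $X\in CSR_P^{n\times n}$ we also have $\langle X,PZP\rangle=\langle PXP,Z\rangle=\langle X,Z\rangle$, so $\langle X,\pi(Z)\rangle=\langle X,Z\rangle$. Taking $Z=A^TYB^T$ gives $\langle X,L^*(Y)\rangle=\langle AXB,Y\rangle$. □

The two problems posed by Liang, You and Dai [1] are these.

**Problem I** Given $C\in R^{m\times p}$, find $X\in CSR_P^{n\times n}$ satisfying
$$AXB=C. \tag{1}$$

**Problem II** Suppose that the solution set $S_E$ of Problem I is nonempty. Given $X_0\in R^{n\times n}$, find the element $\hat X$ of $S_E$ nearest to $X_0$.

Both problems are solved in [1] by an iteration related to that of Peng, Hu and Zhang [2] for symmetric solutions. The termination proof uses a trace identity, a simultaneous induction for two families of orthogonality relations, and a further induction for the error.

The iteration is Craig's method [3] for $L$, that is, the conjugate gradient method of Hestenes and Stiefel [4] applied to $LL^*$. Its properties can therefore also be obtained from the general theory. Ek and Forsgren [5] give a short derivation of conjugate gradients for positive definite systems by minimizing over expanding subspaces, and Hayami [6] treats consistent singular systems by diagonalization. Paige [7] analyzes Craig's method through the bidiagonalization of Golub and Kahan [8], including the different ways in which that process ends for consistent and inconsistent systems. Brust and Saunders [9] obtain termination within rank-many steps for consistent systems from a projection method. For skew-symmetric systems, Greif et al. [10] and Du et al. [11] relate Craig's method to the skew-symmetric Lanczos process.

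Thus the theorems below are known, and our contribution is the proof. Its ingredients have precedents:

- Dividing a search direction by the squared residual norm goes back to [4]; see also [5, (1.1b)].
- Passing from a rectangular matrix to an augmented block matrix is the device of [8].
- Lemma 2.1 is the orthogonality of the skew-symmetric Lanczos process [10, 11] in a different normalization.
- Certificates of inconsistency are extracted from a Krylov process in [12].

The simplification comes from combining the first three. The residuals and rescaled directions are then themselves the terms of one recurrence, so no second process has to be constructed and identified with the algorithm. The proof has one short induction and uses no Krylov subspace, minimization property or matrix factorization. It also needs none of the results just cited.

Section 2 treats termination, solvability and the least-norm solution. Section 3 solves Problem II, and Section 4 gives two examples that attain the bound on the number of steps.

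## 2 Termination of the iterative method for Problem I

Here is the algorithm of [1] in our notation. We apply the stopping test at $k=1$ as well, to avoid division by zero.

**Algorithm 2.1**

*Step 1*: Take any $X_1\in CSR_P^{n\times n}$.

*Step 2*: Set $R_1=C-L(X_1)$, $P_1=L^*(R_1)$ and $k=1$.

*Step 3*: If $R_k=0$ or $P_k=0$, stop. Otherwise set
$$X_{k+1}=X_k+\frac{\|R_k\|^2}{\|P_k\|^2}P_k .$$

*Step 4*: Set
$$R_{k+1}=C-L(X_{k+1}),\qquad P_{k+1}=L^*(R_{k+1})+\frac{\|R_{k+1}\|^2}{\|R_k\|^2}P_k ,$$
increase $k$ by one, and return to Step 3.

By Lemma 1.1, every $P_k$ and $X_k$ lies in $CSR_P^{n\times n}$.

**Lemma 2.1** *Let $K$ be a linear operator on a real inner product space with $\langle Ku,w\rangle=-\langle u,Kw\rangle$ for all $u,w$. Suppose that $v_0=0$, that $v_1,\dots,v_N$ are nonzero, and that*
$$v_{i+1}=v_{i-1}+Kv_i^\sharp\qquad(1\le i\le N). \tag{2}$$
*Then $v_1,\dots,v_{N+1}$ are pairwise orthogonal.*

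*Proof* Suppose that $v_1,\dots,v_i$ are pairwise orthogonal, where $1\le i\le N$. For $1\le j<i$, using (2) at both $i$ and $j$ gives
$$\langle v_{i+1},v_j^\sharp\rangle=\langle v_{i-1},v_j^\sharp\rangle-\langle v_i^\sharp,\,v_{j+1}-v_{j-1}\rangle=\delta_{i-1,j}-\delta_{i,j+1}=0 .$$
Also $\langle v_{i+1},v_i^\sharp\rangle=\langle v_{i-1},v_i^\sharp\rangle+\langle Kv_i^\sharp,v_i^\sharp\rangle=0$. The lemma follows by induction. □

**Theorem 2.1** *For every $X_1\in CSR_P^{n\times n}$, Algorithm 2.1 stops at an index $t$ with*
$$t\le \operatorname{rank}L+1\le\min(mp,n^2)+1 .$$
*If Problem I is consistent, then $R_t=0$, so $X_t$ is a solution.*

*Proof* Put $Q_0=0$, and put $Q_k=P_k/\|R_k\|^2$ whenever $R_k\ne0$. The increment in Step 3 is then $Q_k^\sharp$, and the algorithm reads
$$Q_k=Q_{k-1}+L^*(R_k^\sharp),\qquad R_{k+1}=R_k-L(Q_k^\sharp). \tag{3}$$
On the orthogonal direct sum $R^{m\times p}\oplus CSR_P^{n\times n}$, the operator
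$$K(Y,X)=(-L(X),\,L^*(Y))$$
is skew-adjoint by Lemma 1.1. The two equations (3) say precisely that
$$v_0=(0,Q_0),\quad v_1=(R_1,0),\quad v_2=(0,Q_1),\quad v_3=(R_2,0),\quad\dots$$
satisfy (2), and the algorithm stops at the first zero term after $v_0$. By Lemma 2.1, the $R_k$ are pairwise orthogonal, and so are the $Q_k$. Summing the first equation in (3) gives
$$Q_k=L^*(Y_k),\qquad\text{where } Y_k=R_1^\sharp+\dots+R_k^\sharp . \tag{4}$$

If the algorithm makes $s$ updates, then $Q_1,\dots,Q_s$ are nonzero orthogonal elements of the range of $L^*$. Hence $s\le\operatorname{rank}L^*=\operatorname{rank}L\le\min(mp,n^2)$, which proves the bound on $t$.

Suppose that $R_t\neq0$. Then $L^*(Y_t)=Q_t=0$, so every $X\in CSR_P^{n\times n}$ satisfies
$$\langle C-L(X),Y_t\rangle=\langle R_1,Y_t\rangle+\langle X_1-X,L^*(Y_t)\rangle=\langle R_1,R_1^\sharp\rangle=1 .$$
Thus Problem I has no solution. □

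The solvability test of [1] follows at once.

**Corollary 2.1** *Problem I is inconsistent if and only if Algorithm 2.1 reaches an index $k$ with $R_k\ne0$ and $P_k=0$.*

*Proof* The algorithm stops either in this way or with $R_t=0$. By Theorem 2.1, $R_t=0$ holds exactly when Problem I is consistent. □

**Theorem 2.2** *Let Problem I be consistent, and take $X_1=A^THB^T+PA^THB^TP$ with any $H\in R^{m\times p}$, for example $X_1=0$. Then $X_t$ is the unique least-norm solution of Problem I.*

*Proof* The matrix $X_1=L^*(2H)$ lies in the range of $L^*$, and by (4) so does each increment $Q_k^\sharp$. Hence $X_t=L^*(G)$ for some $G$. For $X\in S_E$ we get $\langle X-X_t,X_t\rangle=\langle L(X)-L(X_t),G\rangle=0$, and therefore
$$\|X\|^2=\|X_t\|^2+\|X-X_t\|^2 .$$
This proves both minimality and uniqueness. □

## 3 The optimal approximation in Problem II

**Theorem 3.1** *Let Problem I be consistent and let $X_0\in R^{n\times n}$. Put $\tilde C=C-A\pi(X_0)B$, and apply Algorithm 2.1 to*
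$$A\tilde XB=\tilde C \tag{5}$$
*with an initial matrix as in Theorem 2.2. If $\tilde X^*$ is the output, then $\hat X=\tilde X^*+\pi(X_0)$ is the unique solution of Problem II.*

*Proof* The translation $\tilde X=X-\pi(X_0)$ maps $S_E$ bijectively onto the set of generalized centro-symmetric solutions of (5). By Lemma 1.1,
$$\|X-X_0\|^2=\|\tilde X\|^2+\|X_0-\pi(X_0)\|^2 .$$
The last term does not depend on $X$, so Theorem 2.2 gives the result. □

*Remark 1* For $X_0\in CSR_P^{n\times n}$ this is the procedure of [1, Section 3]. For general $X_0$, the reduction printed there also symmetrizes $X_0$, and that step must be omitted. For instance, if $P=I_n$, $A=0$ and $C=0$, then $\hat X=X_0$ whether or not $X_0$ is symmetric.

## 4 Two numerical examples

Both examples are computed exactly. Take $n\ge2$, $p=1$, $P=(e_n,\dots,e_1)$, $B=e_1$ and $X_1=0$. Put
$$E_k=e_ke_1^T+e_{n+1-k}e_n^T\qquad(1\le k\le n),$$
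so that $\pi(e_ke_1^T)=E_k/2$, $(E_k/2)^\sharp=E_k$ and $L(E_k)=Ae_k$.

*Example 1* Let $m=n$ and $C=e_1$. Let $A$ have $1$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere. Since $A^T(e_1+\dots+e_k)=e_k$, formulas (3) and (4) give
$$R_k=e_k,\qquad Q_k=E_k/2\qquad(1\le k\le n),$$
and then $R_{n+1}=0$. The least-norm solution is $X_{n+1}=E_1+\dots+E_n$. Here $\min(mp,n^2)=n$, so both inequalities in Theorem 2.1 are equalities.

*Example 2* Append the row $-e_n^T$ to this $A$, and a zero entry to $C$. The matrices $Q_1,\dots,Q_n$ are unchanged, while $R_1,\dots,R_{n+1}$ are now the coordinate vectors of $R^{n+1}$. Thus $Y_{n+1}=(1,\dots,1)^T$. Every column of $A$ sums to zero, so $Q_{n+1}=0$. The algorithm reports inconsistency at $t=n+1=\operatorname{rank}L+1$.

## 5 Conclusions

After one rescaling, Algorithm 2.1 is the recurrence (2). The orthogonality of its terms bounds the number of updates by $\operatorname{rank}L$ in exact arithmetic. The sum (4) then gives the solvability test and, for a consistent equation with a suitable initial matrix, the least-norm property. The argument uses only that $L^*$ is the adjoint of $L$, so it applies equally to Craig's method for any linear map between finite-dimensional real inner product spaces.
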